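# A Short Proof that Nash Social Welfare with Supermodular Valuations Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bebchuk showed that approximating the maximum Nash social welfare within any constant factor is NP-hard, even when one agent is supermodular and all others are additive. We give a short proof directly from SAT. The items are the literals, and the supermodular agent's value is the product, over the clauses, of the number of literals she holds from each. Positive welfare is attainable exactly when the formula is satisfiable, so a single reduction excludes every approximation factor.

## 1 INTRODUCTION

An instance of the Nash social welfare (NSW) problem consists of a set $B$ of indivisible items, a set $A$ of agents, and a valuation $v_a:2^B\to\mathbb R_{\ge0}$ for each $a\in A$. An allocation is a partition $alloc=\{B_a\}_{a\in A}$ of $B$ into possibly empty bundles. Its welfare is

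$$NSW(alloc)=\Big(\prod_{a\in A}v_a(B_a)\Big)^{1/|A|}.$$

Write $OPT$ for the largest welfare of any allocation. For $c\ge1$, a *$c$-approximation* is an allocation with welfare at least $OPT/c$.

The geometric mean rewards large values, but it vanishes as soon as one agent has value zero. An approximation algorithm must therefore give every agent positive value whenever that is possible. We show that one supermodular agent is enough to make this task NP-hard, which yields the theorem of Bebchuk [1].

## 2 PRELIMINARIES

Valuations must be *normalized*, meaning $v(\emptyset)=0$, and *monotone*, meaning $v(S)\le v(T)$ whenever $S\subseteq T$.

*Classes of valuation functions.*

1. *Additive:* the value of a bundle is the sum of the values of its items.
2. *Supermodular:* $v(S\cup T)\ge v(S)+v(T)-v(S\cap T)$ for all bundles $S,T$.

Additive valuations satisfy the second condition with equality. As in [1], the valuations we construct are given by explicit formulas that can be evaluated in polynomial time. The hardness thus applies both to algorithms that read these formulas and to algorithms that use value queries.

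The only outside result needed for the main theorem is that SAT is NP-complete [4]. SAT asks whether given clauses $C_1,\dots,C_m$ over variables $x_1,\dots,x_N$ can all be satisfied by one truth assignment. We regard each clause as a set of literals and assume $m,N\ge1$.

## 3 PRIOR WORK

For additive valuations, NSW has a constant-factor approximation algorithm [3] and is APX-hard [7]. Building on Lee's reduction [7], Bebchuk [1] ruled out every constant factor when one agent is supermodular. His reduction starts from Vertex Cover in 3-regular graphs. Additive agents, each interested in two items, compete with a "greedy" agent whose valuation is exponential, with a base chosen according to the approximation factor. After a supermodularity calculation, four lemmas relate approximate allocations to minimal and then to minimum vertex covers. We keep his arrangement of agents.

Proving inapproximability by separating a zero optimum from a positive one is a standard method; see [5, Theorem 18] for NSW with public goods. Earlier inapproximability results for the Nash product with non-additive utilities are surveyed in [8].

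The closest use of this method is by Pyne, Viswanathan, Yang and Zick [9, Corollary 3.3]. They reduce from a version of 3-SAT in which every literal occurs exactly twice. They use four items per variable, an agent with complementary pairs for each variable, and an agent for each clause. Their valuations are capped at 1 and are not supermodular. Removing the caps makes them supermodular, but leaves one non-additive agent per variable, so this does not give Bebchuk's result for a single non-additive agent.

A single monotone valuation can test whether a bundle meets every clause, as in Bu and Tao [2], but such a 0/1 test is generally not supermodular. Our observation is that *counting* the ways to pick one held literal from each clause gives a supermodular function with the same zeros. This count is the familiar product-of-sums arithmetization of a formula. Its supermodularity is a case of the classical fact that products of nonnegative monotone supermodular functions are supermodular (see [10]); we verify it directly. The resulting proof needs no occurrence bounds, clause agents, weights or exchange arguments.

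## 4 MAIN RESULT

**Theorem** (Bebchuk [1], for constant factors). For every factor $c\ge1$, it is NP-hard to find a $c$-approximation of the Nash social welfare with normalized, monotone, supermodular valuations. This holds even if all agents but one are additive, and even if $c$ depends on the instance.

## 5 REDUCTION

Given clauses $C_1,\dots,C_m$ over $x_1,\dots,x_N$, build the following instance.

- **Items.** The items are the $2N$ literals $x_1,\bar x_1,\dots,x_N,\bar x_N$.
- **Variable agents.** For $i=1,\dots,N$, agent $i$ has the additive valuation $v_i(S)=|S\cap\{x_i,\bar x_i\}|$.
- **The greedy agent.** One more agent, $g$, has the valuation

$$v_g(S)=\prod_{j=1}^m|S\cap C_j|.$$

These formulas can be written down and evaluated in polynomial time. All the valuations are normalized and monotone.

To see that $v_g$ is supermodular, write $v_g(S)=|W(S)|$, where $W(S)=(S\cap C_1)\times\dots\times(S\cap C_m)$. We have $W(S\cup T)\supseteq W(S)\cup W(T)$ and $W(S\cap T)=W(S)\cap W(T)$. Hence

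$$v_g(S\cup T)\ \ge\ |W(S)\cup W(T)|\ =\ v_g(S)+v_g(T)-v_g(S\cap T).$$

**Example 5.1.** For $(x_1\vee x_2)\wedge(\bar x_1\vee x_2)$, the greedy agent's valuation is $|S\cap\{x_1,x_2\}|\cdot|S\cap\{\bar x_1,x_2\}|$. Giving her $\{x_1,x_2\}$ and giving $\bar x_i$ to agent $i$ yields welfare $2^{1/3}$. She also has positive value for the inconsistent bundle $\{x_1,\bar x_1\}$, but taking it leaves agent 1 with value zero.

## 6 MAIN THEOREM

**Theorem 6.1.** The instance of Section 5 has an allocation with positive welfare if and only if the clauses are satisfiable.

**Corollary 6.2.** With one supermodular agent and all other agents additive, approximating NSW within any factor is NP-hard. That is, the theorem of Section 4 holds.

*Proof.* Whatever $c$ is, a $c$-approximation has positive welfare exactly when $OPT>0$. By Theorem 6.1, checking whether it gives every agent positive value decides SAT. ∎

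## 7 PROOF OF MAIN THEOREM

Given a satisfying assignment, give all true literals to $g$, and give agent $i$ the false literal in $\{x_i,\bar x_i\}$. Each variable agent has value 1. Every clause contains a true literal, so $g$ has positive value too.

Conversely, suppose every agent has positive value. Each agent $i$ holds $x_i$ or $\bar x_i$, so $B_g$ contains no literal together with its negation. Some assignment therefore makes all literals of $B_g$ true. Since $v_g(B_g)>0$, every clause contains one of these literals, so this assignment satisfies all the clauses. ∎

This completes the proof of the main result. The following remarks are not needed for it.

**Remark 7.1 (positive optimum).** For constant $c$, hardness persists on instances with $OPT>0$. Put $K=2N\cdot2^N$ and $M=\lceil c\rceil^{N+1}K+1$, an integer of $O(N)$ bits. Replace $v_g(S)$ by $|S|+Mv_g(S)$, which is still normalized, monotone and supermodular. Giving $x_i$ to agent $i$ and the rest to $g$ now always has positive welfare.

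If the clauses are unsatisfiable, then by Theorem 6.1 the term containing $M$ contributes nothing to the product of the values, so that product is at most $K$. If they are satisfiable, the optimal product is at least $M$, so a $c$-approximation has product at least $M/c^{N+1}>K$.

**Remark 7.2 (two identical agents).** Set Splitting asks, given $C_1,\dots,C_m\subseteq B$, whether $B$ can be partitioned into two parts that each meet every $C_j$. It is NP-complete [6, problem SP4]. This is exactly the question of whether two agents, both with valuation $\prod_j|S\cap C_j|$, can attain positive welfare. So approximation within any factor is also NP-hard for two identical supermodular agents.

**Remark 7.3 (the original instance).** Theorem 6.1 of [1] asserts the correctness of the particular reduction used there. It also has a short proof.

That instance is built from a 3-regular graph on $N$ vertices. It has an item $(u,e)$ for each edge $e$ and each endpoint $u$ of $e$, and it has $n=\frac32N+1$ agents. The agent of edge $e$ counts how many of the two items $(u,e)$ she holds. The greedy agent has value $\alpha^t$ when she holds all three items of exactly $t$ vertices, where $\alpha>8^Nc^n$. (As defined in [1], this valuation is 1 on the empty bundle.) The assertion is that, in any $c$-approximation, the set $V_E$ of vertices with an item held by an edge agent is a minimum vertex cover.

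Take a minimum cover, of size $\tau$. Give $(u,e)$ to the agent of $e$ whenever $u$ is in the cover, and give the rest to the greedy agent. This shows that $OPT^n\ge\alpha^{N-\tau}>0$. In a $c$-approximation, every edge agent therefore has value 1 or 2, so $V_E$ is a cover. Moreover,

$$\alpha^{N-\tau}\le OPT^n\le c^n\,2^{3N/2}\,\alpha^{N-|V_E|}<\alpha^{N-|V_E|+1}.$$

Since $\alpha>1$, this gives $|V_E|\le\tau$.
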